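# Client-Level Pure Differential Privacy with Uneven and Private Data Sizes: Convex and Non-convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning combines the data of clients whose data sets differ greatly in size. We ask when it can protect each client's entire data set, including its size, and still be as accurate as a central curator who protects single records.

For pure differential privacy we answer with a general reduction. Suppose an algorithm uses $t$ records, is private for single records, and outputs $B$ bits. At a constant privacy level, it can be simulated with client-level privacy from $\tilde O(t)$ records, provided that no client holds more than about a $1/B$ fraction of them. A version with several size classes characterizes client-level pure privacy for every statistical task and every size profile, up to a logarithmic factor.

For Lipschitz convex losses in dimension $p$, with $m=\tilde\Omega(p/\epsilon)$ clients of size $n_0$, we obtain the minimax excess risk
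$$\tilde\Theta\Big(\frac1{\sqrt{mn_0}}+\frac{\sqrt p}{\epsilon m\sqrt{n_0}}+\frac{p}{\epsilon mn_0}\Big).$$
This improves on earlier pure privacy methods by a factor of up to $\sqrt p$. We extend the bound to uneven and private sizes, where it is nearly optimal for every profile at constant $\epsilon$. We also treat strongly convex losses and the Polyak-Łojasiewicz condition.

## 1 Introduction

Differential privacy (DP) (Dwork et al. 2006) limits what a trained model reveals about one unit of its training data. In distributed learning there are two natural units: one record, and everything that one client contributes. The second is the relevant one when the client is a person or a device.

Kang, Liu, and Wang (2019) studied the first unit when the sizes $n_1,\dots,n_m$ of the clients are uneven. They give client $j$ the weight $n_j/n$, where $n=\sum_jn_j$, and they treat the sizes as public. Their goal is a risk bound that depends only on $n$, as it would in the centralized setting.

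We pursue that goal under a much stronger guarantee. Whole clients are protected, the sizes are private, and $\delta=0$. Group privacy suggests that this multiplies the privacy error by the client size. Concentration of local averages suggests the square root of the client size. We show that at constant $\epsilon$ the cost is only logarithmic, as long as no client holds more than about a $1/p$ share of the data.

Our results are as follows.

1. **A general reduction (Theorem 1).** We convert record-level pure DP algorithms to client-level pure DP algorithms with almost the same output distribution. The number of clients needed is governed by the length of the output.
2. **A characterization (Theorem 2).** At constant $\epsilon$, the reduction is optimal up to a logarithmic factor for every task and every size profile.
3. **Risk bounds (Theorems 3–5).** We give upper and lower bounds for convex, strongly convex and Polyak-Łojasiewicz (PL) objectives. The weights are proportional to $\min(n_j,c)$, for a cap $c$ chosen privately.

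| Method | Unit | Pure DP | Uneven, private sizes | Excess risk |
|---|---|---|---|---|
| Asi, Levy, and Duchi (2021) | record | yes | – | $\frac1{\sqrt n}+\frac p{\epsilon n}$ |
| Asi and Liu (2024) | client | no | no | $\frac1{\sqrt n}+\frac{\sqrt{pn_0}}{\epsilon n}$ |
| Ghazi et al. (2023b), applied to a net | client | yes | no | $\sqrt{\frac pn}+\frac{p\sqrt{n_0}}{\epsilon n}$ |
| **This paper, upper and lower bound** | client | yes | yes | $\frac1{\sqrt n}+\frac{p+\sqrt{pn_0}}{\epsilon n}$ |

*Table 1: Lipschitz convex losses with $m$ clients of size $n_0$ and $n=mn_0$. Logarithms, the Lipschitz constant and the diameter are omitted. The last two rows need $m=\tilde\Omega(p/\epsilon)$, and $m=\Omega(p/\epsilon)$ is necessary under pure DP.*

These are statistical results: the reduction takes exponential time, and we report no experiments.

Section 2 reviews earlier work. Section 3 presents the reduction and the characterization. Section 4 derives the risk bounds, and Section 5 discusses what remains open.

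## 2 Related Work

### Distributed Setting

Pathak, Rane, and Raj (2010), Jayaraman et al. (2018) and Kang, Liu, and Wang (2019) protect single records in multi-party risk minimization. McMahan et al. (2018) protect whole clients and use capped weights. Amin et al. (2019) study how to choose such a cap. Cummings et al. (2022) obtain nearly optimal client-level estimators of a scalar mean from clients of uneven size.

### Client-Level Optimization

For equal sizes and approximate DP, a line of work (Levy et al. 2021; Bassily and Sun 2023; Ghazi et al. 2023a; Asi and Liu 2024) led to the second row of Table 1. One can pass to pure DP by taking $\delta$ exponentially small in $p$, but this multiplies the privacy term by at least $\sqrt p$. Theorem 3 shows that this loss can be avoided once $n_0\ge p$.

### General Reductions

Ghazi, Kumar, and Manurangsi (2021) and Bun et al. (2023) obtain client-level privacy when each client has enough data to solve the task alone.

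The closest work is Ghazi et al. (2023b). At constant $\epsilon$, they convert a record-level algorithm on $t$ records to an *approximately* private algorithm on $\tilde O(t/\sqrt{n_0}+1)$ clients. For pure DP they adapt the exponential mechanism to particular tasks. To our knowledge, no general reduction for pure DP was known in this regime.

We borrow three ideas.

- From Ghazi et al. (2023b), we take the view that deleting a client is the same as deleting a random set of records.
- Our envelope is a Lipschitz extension over subsets, in the manner of Raskhodnikova and Smith (2016) and Cummings and Durfee (2020). Borgs et al. (2018) apply extensions to output densities.
- The variance bound in Lemma 1 is a form of Chang's inequality (see Impagliazzo, Moore, and Russell 2014).

The new step is to apply that inequality to each output probability along a deletion martingale. The resulting tails are strong enough to control all sets of clients at once, which is what pure privacy requires.

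## 3 From Record-Level to Client-Level Privacy

There are $m$ clients and a trusted server. Client $j$ holds a list $D_j$ of $n_j\ge0$ records. Two inputs are *adjacent* if they differ in the list of one client, and the two lists may have different lengths. Throughout, $0<\epsilon\le1$.

**Definition 1.** An algorithm $\mathcal M$ is *client-level $\epsilon$-DP* if $\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in E]$ for all adjacent $D,D'$ and all events $E$.

Privacy must hold for every input. For accuracy, the sizes are arbitrary fixed numbers and the records are drawn independently from an unknown distribution $P$.

**Definition 2.** A *block algorithm* $\mathcal A$ takes blocks $T_1,\dots,T_H$ of $t_1,\dots,t_H\ge1$ records and outputs an element of a countable set $\mathcal Y$. It has *parameters* $(\epsilon_0;B_1,\dots,B_H)$ if:

- replacing one record changes each output probability by a factor of at most $e^{\epsilon_0}$;
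- replacing all of block $g$ changes each output probability by a factor of at most $e^{B_g}$.

A short output supplies the second condition. Take any record-level $\epsilon_0$-DP algorithm with finite $\mathcal Y$, and replace its output by a uniform one with probability $\gamma$. The result has parameters $(\epsilon_0;B)$ with $B=\ln(|\mathcal Y|/\gamma)$.

An output that has probability zero on one input has probability zero on all inputs. We discard such outputs.

### The Method

**Algorithm 1.** The input consists of the clients' data, a block algorithm $\mathcal A$, and integer caps $c_1,\dots,c_H\ge1$. A public rule assigns each client to at most one of $H$ groups, using only that client's size. Put $\eta=\epsilon/4$.

1. Each client in group $g$ keeps its first $\min(n_j,c_g)$ records.
2. For $J\subseteq[m]$, let pool $g$ of $J$ consist of the records kept by the members of $J$ in group $g$. Pad it with a fixed record if it has fewer than $t_g$ entries.
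3. Let $F_y(J)$ be the probability that $\mathcal A$ outputs $y$ when the blocks $T_g$ are sampled independently, each uniformly without replacement from pool $g$ of $J$.
4. Define
$$f_y(J)=\min_{J'\subseteq J}\big\{\ln F_y(J')+\eta|J\setminus J'|\big\},\qquad U_y(J)=\max_{J'\subseteq J}\big\{f_y(J')-\eta|J\setminus J'|\big\}.$$
5. Output $y$ with probability proportional to $q_y=e^{U_y([m])}$.

Since $0<q_y\le\sum_JF_y(J)$, the normalizing constant is positive and finite. Let $N_g$ be the number of records kept in group $g$. Within that group, client $j$ has sampling weight $\min(n_j,c_g)/N_g$.

### Privacy and Accuracy

**Theorem 1.** Let $\mathcal A$ have parameters $(\epsilon_0;B_1,\dots,B_H)$ with $\epsilon_0\le1$.

(a) Algorithm 1 is client-level $\epsilon$-DP.

(b) Let $0<\gamma\le1$ and $\Lambda\ge\ln(4m/\gamma)$. Suppose that for every $g$,
$$N_g\ \ge\ 4t_g+\frac{256}{\epsilon}\Big(\Lambda\epsilon_0t_g+\sqrt{\Lambda t_gc_gB_g}+c_gB_g\Big).\tag{1}$$
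Then, for every $P$, the law of the output is within total variation distance $\gamma$ of the law of $\mathcal A$ on independent records from $P$.

The proof rests on the effect of deleting one random record. The important feature of the next lemma is that the variance is controlled by $B$.

**Lemma 1.** Let $M\ge2t$, and let $a$ be a positive function on the $t$-subsets of $[M]$. Suppose that swapping one element changes $a$ by a factor of at most $e^{\epsilon_0}$, where $\epsilon_0\le1$, and that $\max a\le e^B\min a$. For a uniform $t$-subset $T$, put
$$Z_i=\frac{\mathbb E[a(T)\mid i\notin T]}{\mathbb E\,a(T)}-1 .$$
Then
$$\sum_iZ_i=0,\qquad |Z_i|\le\frac{4t\epsilon_0}{M},\qquad \frac1M\sum_iZ_i^2\le\frac{16tB}{M^2}.$$

*Proof.* Put $r=t/M\le1/2$. Let $\nu$ be the distribution on $t$-subsets proportional to $a$, and define $u_i$ by $\nu(i\in T)=r(1+u_i)$. Every subset has $t$ elements, so $\sum_iu_i=0$. Also
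$$Z_i=\frac{1-r(1+u_i)}{1-r}-1=-\frac{r\,u_i}{1-r}.\tag{2}$$
This proves the first claim.

Take a uniform subset containing $i$, and replace $i$ by a uniform element outside it. The result is a uniform subset avoiding $i$. Hence $\mathbb E[a\mid i\in T]$ and $\mathbb E[a\mid i\notin T]$ are within a factor $e^{\epsilon_0}$ of each other. Therefore
$$1+u_i=\frac{\mathbb E[a\mid i\in T]}{\mathbb Ea}\in[e^{-\epsilon_0},e^{\epsilon_0}].$$
So $|u_i|\le2\epsilon_0$, and (2) gives the second claim.

For the third claim, put $V=r\sum_iu_i^2$. Then
$$\mathbb E_\nu\sum_{i\in T}u_i=r\sum_i(1+u_i)u_i=V.$$
The density of $\nu$ with respect to the uniform distribution is at most $e^B$. By Jensen's inequality,
$$e^{V/2}\le\mathbb E_\nu\, e^{\frac12\sum_{i\in T}u_i}\le e^B\,\mathbb E\,e^{\frac12\sum_{i\in T}u_i}\le e^B\Big(\frac1M\sum_ie^{u_i/2}\Big)^t\le e^{B+V/4}.$$
The third inequality is Theorem 4 of Hoeffding (1963): a convex function of a sample sum has no larger mean without replacement than with replacement. The fourth uses $e^x\le1+x+x^2$ for $|x|\le1$.

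Thus $V\le4B$. By (2), $\frac1M\sum_iZ_i^2\le4rV/M\le16tB/M^2$. ∎

*Proof of Theorem 1(a).* Fix $y$ and $j\notin J$. The definition of $f_y$ gives $f_y(J'\cup\{j\})\le f_y(J')+\eta$ for every $J'\subseteq J$.

Consider the maximum defining $U_y(J\cup\{j\})$. The subsets that avoid $j$ contribute exactly $U_y(J)-\eta$. The subsets that contain $j$ contribute at most $U_y(J)+\eta$. Hence
$$|U_y(J\cup\{j\})-U_y(J)|\le\eta.$$

The value $U_y([m]\setminus\{j\})$ depends on neither the records nor the size of client $j$. So replacing $D_j$ changes each $q_y$, and also $\sum_yq_y$, by a factor of at most $e^{2\eta}$. Each output probability changes by a factor of at most $e^{4\eta}=e^\epsilon$. ∎

*Proof of Theorem 1(b).* Write $F_y=F_y([m])$. Fix $y$, and for $S\subseteq[m]$ put $Q_S=F_y([m]\setminus S)/F_y$.

**Step 1: only small sets matter.** We have $U_y([m])\ge f_y([m])$ and $f_y(J)\le\ln F_y(J)$. Therefore
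$$\min_SQ_Se^{\eta|S|}\ \le\ \frac{q_y}{F_y}\ \le\ \max_SQ_Se^{-\eta|S|}.\tag{3}$$
Call $S$ *small* if it contains at most $B_g/\eta$ clients of each group $g$. Given any $S$, form a small set $S'$ by removing from $S$ all its members in the groups that violate this bound.

The quantities $F_y([m]\setminus S)$ and $F_y([m]\setminus S')$ differ only in how the blocks of those groups are drawn. So $|\ln Q_S-\ln Q_{S'}|$ is at most the sum of $B_g$ over those groups, which is at most $\eta|S\setminus S'|$. Hence both extrema in (3) are attained at small sets.

**Step 2: moments for one small set.** Permute the records within each pool by an independent uniform permutation. This changes neither the law of the data nor any $F_y$. Condition on the records before permuting. For a fixed $S$, the records of its members now form independent uniform subsets of the pools. Delete them one at a time, so that each deleted record is uniform in what remains of its pool.

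Suppose $S$ is small. Pool $g$ loses at most $4c_gB_g/\epsilon\le N_g/2$ records, so its size $M$ always satisfies $M\ge N_g/2\ge2t_g$.

At a deletion from pool $g$, apply Lemma 1. Take $a(T)$ to be the probability of $y$ when block $g$ consists of $T$, averaged over the order of $T$ and over the other blocks. Given the past, the deletion multiplies the current probability of $y$ by $1+Z$, where
$$\mathbb EZ=0,\qquad|Z|\le\frac{8t_g\epsilon_0}{N_g},\qquad\mathbb EZ^2\le\frac{64t_gB_g}{N_g^2}.$$

Put $s=2\Lambda/\eta=8\Lambda/\epsilon\ge1$. Condition (1) gives
$$s|Z|\le\tfrac14,\qquad 3s^2\,\mathbb EZ^2\le\Lambda/c_g.$$
For $|z|\le1/(4s)$, the second derivative of $(1+z)^{\pm s}$ is at most $2s^2e^{3s\cdot4|z|/3}\le2es^2$. By Taylor's theorem,
$$\mathbb E(1+Z)^{\pm s}\le1+3s^2\,\mathbb EZ^2\le e^{\Lambda/c_g}.$$
A client of group $g$ accounts for at most $c_g$ deletions. Iterating the conditional bound yields
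$$\mathbb E\,Q_S^{\pm s}\le e^{\Lambda|S|}.\tag{4}$$

**Step 3: all small sets at once.** Define
$$W_y=\sum_{S\ne\emptyset\text{ small}}\big(Q_S^{s}+Q_S^{-s}\big)e^{-s\eta|S|}.$$
Since $s\eta=2\Lambda$, inequality (4) gives
$$\mathbb EW_y\le2\big((1+e^{-\Lambda})^m-1\big)\le2(e^{\gamma/4}-1)\le\gamma.$$

We claim that $|q_y/F_y-1|\le W_y$. If $q_y>F_y$, the maximum in (3) is attained at a nonempty small set, so $q_y/F_y\le(q_y/F_y)^s\le W_y$. If $q_y<F_y$, some nonempty small set has $Q_Se^{\eta|S|}<1$, so $W_y>1$. This proves the claim.

**Step 4: summing over outputs.** Under our conditioning, $(F_y)$ is a fixed probability vector. Hence
$$\mathbb E\|q-F\|_1\le\sum_yF_y\,\mathbb EW_y\le\gamma.$$
Normalizing $q$ moves it by $|\sum_yq_y-1|\le\|q-F\|_1$ in $\ell_1$. So the output distribution is within total variation distance $\|q-F\|_1$ of $F$. Finally, the average of $F$ over the records is the law of $\mathcal A$ on independent records from $P$. ∎

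### A Characterization for Every Task

A *task* specifies a family of distributions $P$ and, for each $P$, a set of acceptable outputs in a countable set. An algorithm *has success $\beta$* if its output is acceptable with probability at least $\beta$ for every $P$ in the family. A client is in *class $g$* if $2^g\le n_j<2^{g+1}$.

**Theorem 2.** Fix a task and a finite set of classes, with a positive integer $m_g$ for each class $g$.

(a) Suppose a client-level $1$-DP algorithm has success $\beta$ on some size profile with class counts $(m_g)$. Then some block algorithm with
$$t_g=2^{g+1}m_g,\qquad\epsilon_0=1,\qquad B_g=m_g\tag{5}$$
has success $\beta$.

(b) Suppose a block algorithm satisfying (5) has success $\beta$, and let $0<\gamma\le1$. Then one client-level $1$-DP algorithm for $m$ clients has success $\beta-\gamma$ on every profile with at least $1200\,m_g\ln(4m/\gamma)$ clients in each class $g$.

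*Proof.* (a) Deal block $g$ out to the clients of class $g$, discard any surplus, and run the client-level algorithm. One record affects at most one client, and block $g$ affects $m_g$ clients. Group privacy gives (5).

(b) Apply Theorem 1 with the classes as groups, $c_g=2^g$ and $\Lambda=\ln(4m/\gamma)\ge1$. The right side of (1) equals
$$2^gm_g\big(8+256(2\Lambda+\sqrt{2\Lambda}+1)\big)\le1200\,\Lambda\,2^gm_g\le N_g.\qquad∎$$

**Remark 1.** For clients of a common size $n_0$, the same two arguments show that the number of clients needed is
$$\tilde\Theta\Big(\min_{\mathcal A}\Big\{\frac{t}{n_0}+B\Big\}\Big),$$
up to the slack $\gamma$ in the success probability. The minimum is over one-block algorithms that solve the task with $t$ records and parameters $(1;B)$. Thus privacy at the two extreme scales, one record and the whole data set, determines what is achievable at the scales in between.

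## 4 Risk Bounds for Convex and Non-convex Losses

Let $\mathcal L_P(\theta)=\mathbb E_{x\sim P}\,\ell(\theta,x)$ for $\theta\in\Theta\subseteq\mathbb R^p$. The excess risk of $\theta$ is $\mathcal L_P(\theta)-\mathcal L_P^*$, where $\mathcal L_P^*=\min_\Theta\mathcal L_P$.

About the sizes, the algorithm knows only an upper bound $\bar n$. This bound enters only through $\Lambda=\ln(80m\bar n)$.

For a cap $c\ge1$, write
$$N(c)=\sum_j\min(n_j,c).$$
The function $N(c)$ is nondecreasing, and $N(c)/c$ is nonincreasing. Call $c$ *$k$-admissible* if $N(c)\ge kc$. After capping at such a $c$, no client holds more than a $1/k$ share of the data. Define
$$\rho(N,c)=\frac1{\sqrt N}+\frac{p+\sqrt{pc}}{\epsilon N},\qquad\rho_k=\min_{c\ k\text{-admissible}}\rho(N(c),c).$$
An empty minimum is $\infty$. All constants hidden by $O$ and $\Omega$ below are absolute.

### Convex

Let $\Theta$ be a convex body of diameter $R$, and let each $\ell(\cdot,x)$ be convex and $G$-Lipschitz on $\Theta$. Smoothness is not assumed.

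**Theorem 3.** Let $k=C_0p\Lambda/\epsilon$ for a sufficiently large absolute constant $C_0$. There is a client-level $\epsilon$-DP algorithm that, for every size profile and every $P$, has excess risk
$$O(GR\,\Lambda\rho_k)$$
with probability at least $2/3$. If the losses are $\lambda$-strongly convex, the same holds with excess risk $O(G^2\Lambda^2\rho_k^2/\lambda)$.

We need a record-level algorithm to feed into Theorem 1. The following guarantee is standard, and Appendix A.1 gives the details.

**Lemma 2.** Let $t\ge2$, $0<\epsilon_0\le1$ and $\alpha=t^{-1/2}+p/(t\epsilon_0)$. There is a one-block algorithm on $t$ records, with parameters $(\epsilon_0;O(p\ln t))$, whose excess risk is $O(GR\alpha)$ with probability at least $4/5$. In the strongly convex case, excess risk $O(G^2\alpha^2/\lambda)$ is achievable.

*Proof of Theorem 3.* We spend $\epsilon/2$ on choosing a cap and $\epsilon/2$ on Algorithm 1.

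**Choosing the cap.** List the pairs of positive integers $(N,c)$ with $c\le\bar n$ and $kc/3\le N\le m\bar n$, in increasing order of $\rho(N,c)$. To each pair attach the query $(N(c)-\frac32N)/c$. Replacing a client changes this query by at most $1$.

Run AboveThreshold with threshold $0$ and budget $\epsilon/2$ (Dwork and Roth 2014, Theorems 3.23 and 3.24). For a list of $Q$ queries of sensitivity one, this procedure is $(\epsilon/2)$-DP. With probability $19/20$, it neither stops at a query below $-\Delta$ nor passes one above $\Delta$, where $\Delta=16\ln(40Q)/\epsilon$. If it never stops, we output a fixed point of $\Theta$.

Here $Q\le m\bar n^2$, so $\Delta<k/6\le N/(2c)$ for large $C_0$. On the good event, the selected pair therefore satisfies $N(c)\ge N$. It also comes no later in the list than any pair with $N(c)\ge2N$.

A cap attaining $\rho_k$ can be taken to be at most $\bar n$. Round it down to an integer $c$. This preserves admissibility and at most halves $N(c)$. The pair $(\lfloor N(c)/2\rfloor,c)$ is then on the list. So the selected pair has $\rho(N,c)=O(\rho_k)$. The selection uses only the sizes, so it is independent of the records.

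**Running the reduction.** Let $B=C_1p\Lambda$ bound the block parameter in Lemma 2 for all $t\le m\bar n$. For a small absolute constant $\zeta$, set
$$t=\Big\lfloor\zeta\min\Big\{N,\frac{\epsilon^2N^2}{\Lambda cB}\Big\}\Big\rfloor,\qquad\epsilon_0=\min\Big\{1,\frac{\zeta\epsilon N}{\Lambda t}\Big\}.$$
Since $N\ge kc/3$, we have $t\ge2$ for large $C_0$.

Run Algorithm 1 with one group, cap $c$, budget $\epsilon/2$ and the algorithm of Lemma 2. The right side of (1) is at most
$$N\big(516\zeta+512\sqrt\zeta+1536\,C_1/C_0\big)\le N\le N(c).$$
So Theorem 1(b) applies with $\gamma=1/20$.

**Bounding the error.** The choice of $t$ and $\epsilon_0$ gives
$$\frac1{\sqrt t}=O\Big(\frac1{\sqrt N}+\frac{\Lambda\sqrt{pc}}{\epsilon N}\Big),\qquad\frac p{t\epsilon_0}=O\Big(\frac pN+\frac{\Lambda^2p^2c}{\epsilon^2N^2}+\frac{\Lambda p}{\epsilon N}\Big)=O\Big(\frac{\Lambda p}{\epsilon N}\Big).$$
The last step uses $N\ge kc/3$ again. Hence $\alpha=O(\Lambda\rho_k)$. The total failure probability is at most $1/20+1/20+1/5<1/3$. Privacy follows by composition. ∎

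**Remark 2.** Suppose $\epsilon$ is constant and $\max_jn_j\le n/k$. Taking $c=\max_jn_j$ gives $\rho_k=O(n^{-1/2}+p/n)$. This is the record-level rate for one data set of size $n$, however uneven the sizes are otherwise.

### Non-convex

Now let $\Theta=\mathbb R^p$, and make the following assumptions.

- $\mathcal L_P$ is $L$-smooth, with gradient $\mathbb E_x\nabla\ell(\theta,x)$.
- The PL inequality $\|\nabla\mathcal L_P(\theta)\|^2\ge2\mu(\mathcal L_P(\theta)-\mathcal L_P^*)$ holds. Put $\kappa=L/\mu\ge1$.
- $\|\nabla\ell(\theta,x)-\nabla\ell(\theta,x')\|\le G$ for all $\theta,x,x'$.
- A known point $\theta_0$ has excess risk at most $G^2/\mu$.

We bound differences of gradients so that quadratic losses on $\mathbb R^p$ are included.

**Theorem 4.** With $k$ as in Theorem 3, there is a client-level $\epsilon$-DP algorithm that, for every size profile, has excess risk
$$O\big(G^2\kappa^2\Lambda^4\rho_k^2/\mu\big)$$
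with probability at least $2/3$.

The proof feeds gradient perturbation into Theorem 1. It appears in Appendix A.2.

### Lower Bound

Define
$$\sigma_k=\min_c\frac p{\epsilon N(c)}+\min_c\Big(\frac1{\sqrt{N(c)}}+\frac{\sqrt{pc}}{\epsilon N(c)}\Big),$$
where both minima are over $k$-admissible caps. This differs from $\rho_k$ only in that its two parts may use different caps.

**Theorem 5.** Let $p\ge17$ and $k=p/(100\epsilon)$. Fix any size profile, which the algorithm may know, and put $\omega=\min\{1,\sigma_k/\Lambda\}$. In each of the three settings above there is a loss with the following property. If a client-level $\epsilon$-DP algorithm guarantees an excess risk with probability $2/3$ for all $P$, then that risk is, respectively,
$$\Omega(GR\,\omega),\qquad\Omega(G^2\omega^2/\lambda),\qquad\Omega(G^2\omega^2/\mu).$$

*Proof.* We combine Fano's inequality with a privacy bound of the kind used by Karwa and Vadhan (2018).

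**Reduction to identification.** The Gilbert–Varshamov bound gives a set $\mathcal U\subseteq\{\pm p^{-1/2}\}^p$ with $|\mathcal U|\ge e^{p/8}$ and pairwise distances at least $1$. Let $0<\alpha\le1$. For $u\in\mathcal U$, let $P_u$ be a distribution on the unit ball with mean $\alpha u$.

In the convex case, use $\ell=-G\langle\theta,x\rangle$ on the ball of radius $R/2$. The excess risk is at least $\frac{GR\alpha}4\|2\theta/R-u\|^2$. So excess risk below $GR\alpha/16$ identifies $u$.

In the strongly convex case, use $\ell=\frac\lambda2\|\theta\|^2-\frac G2\langle\theta,x\rangle$ on the ball of radius $G/(2\lambda)$. Excess risk below $G^2\alpha^2/(32\lambda)$ identifies $u$. The same loss on $\mathbb R^p$, with $\lambda=\mu$ and $\theta_0=0$, covers the PL case.

It remains to show that identifying $u$ with probability $2/3$, for all such families, forces $\alpha=\Omega(\sigma_k/\Lambda)$.

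**An information bound.** Fix a reference distribution $P_0$. Let $\mathrm{KL}_j$ and $\mathrm{TV}_j$ be the largest divergence and total variation distance from $P_u^{n_j}$ to $P_0^{n_j}$ over $u\in\mathcal U$. Let $M_u$ and $M_0$ be the laws of the estimate of $u$ under $P_u$ and $P_0$.

As a function of $D_j$, the probability of a given output lies in an interval $[b,e^\epsilon b]$. So switching client $j$ between $P_u$ and $P_0$ multiplies this probability by at most
$$1+(e^\epsilon-1)\mathrm{TV}_j\le e^{2\epsilon\mathrm{TV}_j}.$$

For a set $S$ of clients, let $M'$ be the output law when $S$ draws from $P_u$ and the rest draw from $P_0$. Data processing gives $\mathrm{KL}(M_u\|M')\le\sum_{j\notin S}\mathrm{KL}_j$. The previous paragraph gives $M'\le\exp(2\epsilon\sum_{j\in S}\mathrm{TV}_j)\,M_0$. Choosing the best $S$,
$$\mathrm{KL}(M_u\|M_0)\le K:=\sum_j\min\{\mathrm{KL}_j,\,2\epsilon\,\mathrm{TV}_j\}.$$
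By Fano's inequality, success $2/3$ requires $K\ge p/12-\ln2\ge p/24$.

**Removing the largest clients.** If no cap is admissible, fewer than $k$ clients have any data. Then $K\le2\epsilon k=p/50$, and identification fails even at $\alpha=1$.

Otherwise let $c^*$ be the largest admissible cap, so that $N(c^*)=kc^*$. At most $k$ clients have $n_j>c^*$, and they contribute at most $p/50$ to $K$. The remaining clients must therefore contribute at least $p/50$.

**A sparse family.** Let $P_0$ be the point mass at $0$. Let $P_u$ put mass $\alpha$ at $u$ and the rest at $0$. Then $\mathrm{TV}_j\le\alpha n_j$, so $2\epsilon\alpha N(c^*)\ge p/50$. Thus $\alpha$ is at least $1/100$ of the first part of $\sigma_k$.

**A dense family.** Let $P_u$ be the product distribution on $\{\pm p^{-1/2}\}^p$ with mean $\alpha u$, and let $P_0$ be uniform. Then $\mathrm{KL}_j\le p\alpha^2n_j$, and Pinsker's inequality gives $\mathrm{TV}_j\le\alpha\sqrt{pn_j}$.

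The clients with $1\le n_j\le c^*$ fall into $O(\Lambda)$ dyadic classes. Some class $[c,2c)$, with $c\le c^*$, contributes $\Omega(p/\Lambda)$ to $K$. It has at most $N(c)/c$ members. Hence
$$p\alpha^2N(c)=\Omega(p/\Lambda),\qquad\epsilon\alpha\sqrt{p/c}\;N(c)=\Omega(p/\Lambda).$$
Since $c$ is admissible, $\alpha$ is $\Omega(1/\Lambda)$ times the second part of $\sigma_k$. ∎

**Remark 3.** For $k=p/(100\epsilon)$, we have $\rho_k=\Theta(\sigma_k)$ in each of the following cases.

1. *Any profile, constant $\epsilon$.* At $c^*$ we have $\sqrt{pc^*}/(\epsilon N(c^*))=10/\sqrt{\epsilon N(c^*)}$. So $\sigma_k\le\rho_k\le11\sigma_k/\sqrt\epsilon$ always holds.
2. *Equal sizes, any $\epsilon$.* The cap $c=n_0$ minimizes every term. This gives the rate in Table 1.
3. *All sizes at least $p$, any $\epsilon$.* For $c\le p$ we have $N(c)=mc$. So the second minimum in $\sigma_k$ is attained at some $c\ge p$, where $\sqrt{pc}\ge p$.

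The values of $k$ in Theorems 3 and 5 differ by a factor $O(\Lambda)$. Taking $O(\Lambda)$ times as many clients of each size absorbs this difference. In these three cases, Theorem 3 is therefore optimal up to logarithmic factors in the risk and in the number of clients, even against algorithms that know the sizes. The same holds for Theorem 4 when $\kappa$ is bounded.

## 5 Conclusion and Discussion

At constant $\epsilon$, client-level pure privacy amounts to two requirements: record-level privacy, and a bound on how much each size class can change the output. For convex and well-conditioned PL objectives, this yields the centralized rate up to logarithms whenever no client holds more than about a $1/p$ share of the data. The sizes need not be published.

Several questions remain.

- When $\epsilon$ is small and uneven profiles include clients with fewer than $p$ records, a gap of at most $O(\epsilon^{-1/2})$ remains between $\rho_k$ and $\sigma_k$.
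- We have not optimized the dependence on $\kappa$ in Theorem 4.
- The accuracy proof needs the records within a group to be exchangeable, so it does not cover clients with different distributions.
- We do not know whether the rates can be reached in polynomial time.

## A. Further Details and Proofs

### A.1 Proof of Lemma 2

We use the regularized exponential mechanism (Gopi, Lee, and Liu 2022; Ganesh, Thakurta, and Upadhyay 2023) and the localization of Bassily, Smith, and Thakurta (2014).

Let $\mathcal K\subseteq\Theta$ be a convex body of diameter at most $d$. Let $h$ be a fixed function such that each $\ell(\cdot,x)+h$ is $\lambda$-strongly convex. Write $\mathcal L_T$ for the empirical risk on $t$ records. Sample $\theta\in\mathcal K$ with density proportional to $e^{-\beta(\mathcal L_T+h)}$, where $\beta=t\epsilon_0/(2Gd)$.

Replacing a record changes the exponent by a function of oscillation at most $\epsilon_0$. So the mechanism is $\epsilon_0$-DP. Two standard facts bound its risk.

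- For convex $\phi$ on $\mathcal K$, the density proportional to $e^{-\beta\phi}$ satisfies $\mathbb E\phi\le\min_{\mathcal K}\phi+p/\beta$ (de Klerk and Laurent 2018).
- If $\pi$ is $\tau$-strongly log-concave and $\ln(d\pi'/d\pi)$ is $b$-Lipschitz, then $W_2(\pi,\pi')\le b/\tau$. This follows from the log-Sobolev and Talagrand inequalities.

By the second fact, replacing one record moves the output law by at most $2G/(\lambda t)$ in $W_2$. The expected loss on any record thus changes by at most $2G^2/(\lambda t)$. Exchanging a training record with a fresh one bounds $\mathbb E[\mathcal L_P(\theta)-\mathcal L_T(\theta)]$ by the same amount. Together with the first fact,
$$\mathbb E(\mathcal L_P+h)(\theta)\le\min_{\mathcal K}(\mathcal L_P+h)+\frac{2pGd}{t\epsilon_0}+\frac{2G^2}{\lambda t}.\tag{6}$$

**Convex losses.** Take $\mathcal K=\Theta$ and $h=\frac\lambda2\|\theta-\theta_0\|^2$, with $\theta_0\in\Theta$ and $\lambda=G/(R\sqrt t)$. By (6), the expected excess risk is $O(GR\alpha)$.

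**Strongly convex losses.** Let $\hat\theta$ minimize the empirical risk on the first $t'=\lfloor t/2\rfloor$ records. Replacing a record moves $\hat\theta$ by at most $2G/(\lambda t')$. By the same exchange argument, its expected excess risk is at most $2G^2/(\lambda t')$. So its expected distance from the population minimizer $\theta^*$ is $O(G/(\lambda\sqrt t))$.

Add noise with density proportional to $\exp(-\epsilon_0\lambda t'\|z\|/(2G))$, and project onto $\Theta$ to obtain $\theta_1$. This step is $\epsilon_0$-DP, and $\mathbb E\|z\|=2pG/(\lambda t'\epsilon_0)$. With probability $49/50$, we have $\|\theta_1-\theta^*\|\le d/2$ for a fixed $d=O(G\alpha/\lambda)$.

Apply (6) to the remaining records, with $h=0$ and $\mathcal K=\{\theta\in\Theta:\|\theta-\theta_1\|\le d/2\}$. On the event above, the expected excess risk is $O(G^2\alpha^2/\lambda)$. The two stages use disjoint records, so together they are $\epsilon_0$-DP.

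**Shortening the output.** In both cases, round the output to an $(R/t)$-net of $\Theta$ with at most $(3t)^p$ points. This adds at most $GR/t$ to the risk. For strongly convex Lipschitz losses $R\le2G/\lambda$, so the addition is within the claimed bound there too.

With probability $1/50$, output a uniform point of the net instead. Then $B\le\ln(50(3t)^p)$. Markov's inequality gives the risk bounds with probability at least $4/5$. ∎

### A.2 Proof of Theorem 4

It suffices to prove the analogue of Lemma 2 with excess risk $O(G^2I^2\alpha^2/\mu)$, where $I=\lceil\kappa\ln t\rceil$. The proof of Theorem 3 then applies unchanged, with $I=O(\kappa\Lambda)$ and $\alpha=O(\Lambda\rho_k)$.

If $I\alpha>1$, output $\theta_0$. Otherwise $I\le\sqrt t$, and we split the records into $I$ disjoint batches of size $b=\lfloor t/I\rfloor\ge t/(2I)$. Iterate
$$\theta_{i+1}=\theta_i-\frac1L(v_i+z_i),$$
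where $v_i$ is the average gradient at $\theta_i$ over a new batch, and $z_i$ has density proportional to $\exp(-b\epsilon_0\|z\|/G)$. Each record is used once and moves $v_i$ by at most $G/b$. So the algorithm is $\epsilon_0$-DP.

The error $e_i=v_i+z_i-\nabla\mathcal L_P(\theta_i)$ satisfies
$$\mathbb E\|e_i\|^2\le\frac{G^2}b+\frac{p(p+1)G^2}{b^2\epsilon_0^2}\le8G^2I^2\alpha^2.$$
We now follow the descent argument of Wang, Ye, and Xu (2017) and Kang, Liu, and Wang (2019). Smoothness gives
$$\mathcal L_P(\theta_{i+1})\le\mathcal L_P(\theta_i)-\frac{\|\nabla\mathcal L_P(\theta_i)\|^2}{2L}+\frac{\|e_i\|^2}{2L}.$$
Applying the PL inequality and summing the geometric series,
$$\mathbb E\mathcal L_P(\theta_i)-\mathcal L_P^*\le\Big(1-\frac1\kappa\Big)^i\frac{G^2}\mu+\frac{4G^2I^2\alpha^2}\mu.$$
This is at most $5G^2/\mu$ for every $i$, and at most $5G^2I^2\alpha^2/\mu$ for $i=I$.

It remains to shorten the output. Smoothness also gives $\|\nabla\mathcal L_P\|^2\le2L(\mathcal L_P-\mathcal L_P^*)$. So each step has expected length $O(G/\sqrt{L\mu})$. With probability $49/50$, the point $\theta_I$ lies in a fixed ball of radius $O(IG/\sqrt{L\mu})$ about $\theta_0$.

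Round $\theta_I$ to the nearest point of a net of this ball with mesh $G/\sqrt{L\mu t}$. The net has $e^{O(p\ln t)}$ points. When $\theta_I$ is in the ball, smoothness and the last gradient inequality show that rounding at most doubles the excess risk and adds $G^2/(\mu t)$.

Finally, mix with the uniform distribution on the net as in A.1, and apply Markov's inequality. ∎
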